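# How fine must the granularity be for approximate cross-validation of the Huber SVM?

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-fold cross-validation (CV) of a support vector machine (SVM) can be approximated from a single fit, by smoothing the hinge loss over a band of half-width δ and expanding the fold models to order r. Deleting a fold may move points into or out of the band, and the expansion does not see these moves. We ask how many folds make them harmless for every distribution and every bounded kernel. For regularization parameter λ and large samples, the expansion reaches a fixed small fraction of the worst-case error of the uncorrected fit when log t is of order $(\lambda\delta)^{-1/3}$. This order is necessary as well as sufficient, and it is the same for every r. The upper bound is a finite-sample result that includes leave-one-out and assumes nothing about points near the edges of the band. The lower bound comes from a linear SVM whose prediction is an iterated tent map of the sampling noise.

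**Keywords:** Cross-validation; Granularity selection; Huber loss; Influence function; Support vector machine

## 1. Introduction

Exact t-fold CV trains t models. Influence expansions replace them by Taylor polynomials around the model trained on all the data [4,9]. Liu and Liao [10] brought this method to the SVM by means of the Huber loss (see also [3]). They regarded the folds as information granules and proposed to select their number from an error bound. That bound is the sum of a smoothing term δ/2 and a Taylor term $1/(\lambda(r+1)(t-1))$. It suggests that δ can be decreased at no cost, and that a higher order can substitute for a finer granularity.

The second derivative of the Huber loss, however, jumps at both edges of the band. The Taylor series therefore converges to the solution of a problem in which no point enters or leaves the band, and this need not be the fold model. One may still hope that small granules cause few harmful crossings. How small must they be, and how does the answer depend on δ?

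Existing analyses leave this open. The span rule [15] assumes that the support vectors do not change. The guarantees in [6,18] require a smooth loss, and the sharper analysis of Rubinstein and Hopkins [12] assumes that the Hessian varies mildly along the Newton step. Wang et al. [16] derive leave-one-out formulas for nonsmooth losses, and Lin et al. [8] prove accuracy for nonsmooth penalties under distributional assumptions. SVM regularization paths can have exponentially many bends [5], but a count of bends does not tell whether they affect predictions. The statistical effect of the number of folds is a separate question, studied in [11].

In this paper we answer the question up to constant factors in log t. We first prove an upper bound for every sample size, distribution and bounded kernel. To our knowledge, it is the first distribution-free proof that influence expansions for this loss improve on the worst-case error of the uncorrected fit. We then construct distributions on which every order of expansion fails until t is exponential in $(\lambda\delta)^{-1/3}$.

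Section 2 fixes notation. Section 3 states the two bounds, Section 4 derives the selection rule, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries and notations

Let $S=\{z_j=(\mathbf x_j,y_j)\}_{j=1}^n$ be an i.i.d. sample from a distribution P on $\mathcal X\times\{-1,1\}$. Let K be a kernel with $K(\mathbf x,\mathbf x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Put $\phi_z=yK(\mathbf x,\cdot)$, so that $\langle f,\phi_z\rangle=yf(\mathbf x)$ is the margin of z. We write $\mu[\cdot]$ for integration over z with respect to μ. The letters C and c denote positive absolute constants whose values may change.

The Huber loss $\ell_\delta(u)$ equals $(1+\delta-u)^2/(4\delta)$ on the band $|1-u|\le\delta$, and $(1-u)_+$ elsewhere. The Huber SVM is
$$f_\mu=\arg\min_{f\in\mathcal H}\ \mu[\ell_\delta(\langle f,\phi_z\rangle)]+\lambda\|f\|^2 .$$
Throughout we assume $0<\delta\le1/2$ and
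$$\kappa:=\frac1{4\lambda\delta}\ge1 .$$

Let $t\ge2$ divide n, and let $S_1,\dots,S_t$ be a uniformly random equipartition of S into folds of size $l=n/t$. Let $P_S$ and $Q_i$ be the empirical distributions of S and $S\setminus S_i$. The fraction of held-out points misclassified by the models $f_{Q_i}$ is denoted by $\mathrm{CV}^t_\delta$.

## 3. Approximate cross-validation with Huber loss

### 3.1. The expansion and its error

Define
$$H_\mu=\mu\big[\mathbf 1\{|1-\langle f_{P_S},\phi_z\rangle|\le\delta\}\,\phi_z\otimes\phi_z\big],\qquad J=(I+\kappa H_{P_S})^{-1},$$
$$A_i=\kappa J(H_{P_S}-H_{Q_i}),\qquad b_i=\frac1{2\lambda}(P_S-Q_i)\big[\ell_\delta'(\langle f_{P_S},\phi_z\rangle)\phi_z\big].$$
If each point stays on its piece of the loss, the optimality condition gives $f_{Q_i}-f_{P_S}=(I-A_i)^{-1}Jb_i$. The expansion of order r is thus
$$\tilde f_i^{\,r}=f_{P_S}+\sum_{s=0}^{r-1}A_i^sJb_i .$$
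This is the Bouligand influence function expansion of [10], after restoring a factor $1/(2\delta)$ missing from the first term of the recursion printed there. Its held-out classification error is $\mathrm{BIFCV}^t_r$. Order 1 is the infinitesimal jackknife, order ∞ is one Newton step, and order 0 is the uncorrected fit.

We study the worst-case error of the held-out decision values,
$$\mathcal E_r(n,t)=4\lambda^2n(t-1)\,\sup_{K,P}\ \mathbb E\,\frac1n\sum_{i=1}^t\sum_{z_j\in S_i}\big(f_{Q_i}(\mathbf x_j)-\tilde f_i^{\,r}(\mathbf x_j)\big)^2 .$$
The normalization makes the uncorrected fit the benchmark. Indeed, $\mathcal E_0\le n/(n-1)$ (Appendix A.1), and taking $\phi_z=\pm e$ with equal probabilities, for a unit vector e, shows that $\mathcal E_0(n,t)\to1$ as $n\to\infty$.

### 3.2. Upper and lower bounds

**Theorem 1.** *For all n, t and $1\le r\le\infty$,*
$$\mathcal E_r(n,t)\le C\min\Big\{\frac{\kappa^{1/3}}{\log t},\ t^{-c/\sqrt\kappa}\Big\}+C\kappa^Cn^{-c/\sqrt\kappa}.$$
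*The same bound holds for $4\lambda^2n(t-1)\,\mathbb E\|f_{Q_1}-\tilde f_1^{\,r}\|^2$.*

The proof rests on two facts. The nonlinearity of the solution at all scales below a given one is measured by the crossings at that scale. A crossing, in turn, forces a second difference at the same scale, and second differences are square-summable over scales. The second fact is related to the boundedness of $u\mapsto u_+$ on Sobolev spaces of order slightly above one [1,13], and our iteration over scales uses the hole-filling device [17].

The next theorem shows that the cube root cannot be improved.

**Theorem 2.** *Let $\lambda\le10^{-3}$ and $\kappa\ge C\log t$. For all sufficiently large n divisible by t, the following hold simultaneously for $1\le r\le\infty$.*

*(a)* $\displaystyle \mathcal E_r(n,t)\ge c\exp\Big(-C\sqrt{(\log t)^3/\kappa}\Big).$

*(b) For some distribution, $\mathbb E\,\mathrm{BIFCV}^t_r-\mathbb E\,\mathrm{CV}^t_\delta\ge1/20$.*

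*Both are attained with the linear kernel in dimension $O(\log t)$, by distributions supported on $O(\log t)$ points.*

The construction iterates the tent map, as in depth separations for neural networks [14]. Here the layers must be terms of one convex objective, so each acts back on its predecessor. We show that k layers keep a constant slope as soon as κ is of order $k^3$.

## 4. Granularity selection

Let $t_r(\epsilon)$ be the least $t_0\ge2$ such that $\limsup_n\mathcal E_r(n,t)\le\epsilon$ for every $t\ge t_0$.

**Corollary 3.** *There is an absolute $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $\lambda\le10^{-3}$ and $1\le r\le\infty$,*
$$c\,(\lambda\delta)^{-1/3}\le\log t_r(\epsilon)\le\frac C\epsilon\,(\lambda\delta)^{-1/3}.$$

The right inequality follows from Theorem 1. For the left one, apply Theorem 2(a) with $t=\lfloor\exp(\kappa^{1/3})\rfloor$ when κ is large, and use $t_r\ge2$ otherwise.

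Thus a distribution-free selection rule must make $\lambda\delta(\log t)^3$ large, and it may take $r=1$. Increasing r cannot compensate for a coarse granularity. In particular, the bound $1/(\lambda(r+1)(t-1))$ on decision values in [10, Appendix B] does not hold in general, since it would force $\mathcal E_r\to0$ as $r\to\infty$.

**Remark 1.** By Markov's inequality, for every $a>0$ and every distribution,
$$\mathbb E|\mathrm{BIFCV}^t_r-\mathrm{CV}^t_\delta|\le\mathbb E\,\frac1n\sum_i\#\{z_j\in S_i:|\tilde f_i^{\,r}(\mathbf x_j)|\le a\}+\frac{\mathcal E_r(n,t)}{4\lambda^2n(t-1)a^2}.$$
The count is available from the single fit. Theorem 2(b) shows that it cannot be dropped.

## 5. Conclusion

For one-fit CV of the Huber SVM, the number of folds needed for a fixed relative accuracy is $\exp(\Theta((\lambda\delta)^{-1/3}))$, at every order of expansion. Smoothing less, in order to stay close to the hinge loss, therefore requires a much finer granularity. This is a worst-case law: the distributions of Theorem 2 depend on n, and benign data may need far fewer folds. The sharp dependence on ε remains open.

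## Appendix A: Proof of Theorem 1

### A.1. Rescaling

Since $|f(\mathbf x)|\le\|f\|$, it suffices to prove the norm bound. Put $h=(t-1)^{-1/2}$, $Q=Q_1$, $A=A_1$ and $\xi=2\lambda\sqrt n\,b_1$. A subscript S stands for $P_S$.

Let $\pi_z$ be the projection of $\mathbb R$ onto the interval
$$I_z=2\lambda\sqrt n\,\big([1-\delta,1+\delta]-\langle f_P,\phi_z\rangle\big),$$
whose length is $\sqrt n/\kappa$. Let $d_z(u)$ be the distance from u to the nearer endpoint. Then
$$|\pi_z(u+e)-\pi_z(u)-\mathbf 1\{u\in I_z\}e|\le(|e|-d_z(u))_+ . \tag{1}$$
Define
$$\gamma_z=-\ell'_\delta(\langle f_P,\phi_z\rangle)\phi_z,\qquad \Psi_\mu(\theta)=\mu\big[(\pi_z(\langle\theta,\phi_z\rangle)-\pi_z(0))\phi_z\big].$$
The covariance Σ of $\gamma_z$ has trace at most 1. The map $\Psi_\mu$ is monotone and 1-Lipschitz. Hence $T_\mu=(I+\kappa\Psi_\mu)^{-1}$ is 1-Lipschitz, fixes 0, and satisfies
$$\|T_\mu(g)-\theta\|\le\|\theta+\kappa\Psi_\mu(\theta)-g\|\quad\text{for all }\theta,g. \tag{2}$$
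Write $T=T_P$. The optimality conditions give
$$\theta_\mu:=2\lambda\sqrt n(f_\mu-f_P)=T_\mu\big(\sqrt n(\mu-P)[\gamma_z]\big),$$
and the definition of $b_1$ gives
$$\xi=\sqrt n(Q-P_S)[\gamma_z]-\kappa(\Psi_Q-\Psi_S)(\theta_S). \tag{3}$$

Let $v_z$ be vectors of norm at most 1 in a Hilbert space, possibly depending on S, and let $Y=\sqrt n(Q-P_S)[v_z]$. Averaging over the partition gives
$$\mathbb E(\|Y\|^2\mid S)=\tfrac n{n-1}h^2\operatorname{Var}_{P_S}(v_z),\qquad \mathbb E(\|Y\|^4\mid S)\le Ch^4. \tag{4}$$
The second bound uses $Q-P_S=-h^2(P_{S_1}-P_S)$ and the fact that a convex function of a sample sum has no larger expectation without replacement than with replacement [7]. By (2) and (3), $\|\theta_Q-\theta_S\|\le\|\xi\|$, which proves $\mathcal E_0\le n/(n-1)$.

Since $0\preceq H_Q\preceq2H_S$, the operator $\kappa J^{1/2}(H_S-H_Q)J^{1/2}$ has norm at most $\kappa/(1+\kappa)$. Therefore, for every r,
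$$\Big\|\sum_{1\le s<r}A^sJ\xi\Big\|\le2\kappa^2\|H_S-H_Q\|\,\|\xi\|. \tag{5}$$
The quantity to be bounded is thus always at most $C\kappa^4$, and the theorem holds when $n<\kappa^2$. From now on $n\ge\kappa^2$, so every $I_z$ has length at least 1.

Call a random vector *negligible* if its second moment is at most $C\kappa^Cn^{-c/\sqrt\kappa}$. By (4), applied also in the Hilbert–Schmidt norm, the right side of (5) divided by h is negligible. It remains to bound the second moment of
$$\mathrm{Err}=(\theta_Q-\theta_S-J\xi)/h .$$

### A.2. Regularity under Gaussian noise

For $0<\eta\le1$ define
$$\partial_\eta(g,g')=\frac{T(g+\eta g')-T(g)}\eta,$$
$$\psi^\eta_z(g,g')=\Big(|\langle\partial_\eta(g,g'),\phi_z\rangle|-\frac{d_z(\langle T(g),\phi_z\rangle)}\eta\Big)_+,$$
and $\omega(\eta)=\min\{\kappa^{1/3}/\log(2/\eta),\ \eta^{c/\sqrt\kappa}\}$.

**Lemma 1.** *Let G, G′ be independent $N(0,\Sigma)$ vectors. For $0<\eta,\eta'\le1$,*
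$$\mathbb E\|(\partial_\eta-\partial_{\eta'})(G,G')\|^2\le C(\omega(\eta)+\omega(\eta')),\qquad \mathbb E\,P[\psi^\eta_z(G,G')^2]\le C\eta^{c/\sqrt\kappa}.$$

**Proof.** The process $G_s=G\cos s+G'\sin s$ is stationary and reversible. It is R-Lipschitz in s, where $R^2=\|G\|^2+\|G'\|^2$ is invariant under time shifts. We have $\mathbb ER^2\le2$ and $\mathbb ER^4\le12$. Suppressing z, put
$$\theta(s)=T(G_s),\quad u(s)=\langle\theta(s),\phi_z\rangle,\quad p=\pi_z(u),\quad q=u-p.$$
Write $\Delta F=F(\eta)-F(0)$ and $\Delta^2F(s)=F(s+\eta)-2F(s)+F(s-\eta)$.

*Step 1: an energy identity.* Let
$$V(s)=(\theta(s)-G_s/2,\ \sqrt\kappa\,p(s))\in\mathcal H\oplus L^2(P).$$
Taking the inner product of $\Delta G=\Delta\theta+\kappa P[\Delta p\,\phi_z]$ with Δθ gives
$$\|\Delta V\|^2+X=\tfrac14\|\Delta G\|^2,\qquad X:=\kappa P[\Delta p\,\Delta q]\ge0 .$$
Define
$$N(\eta)=\tfrac14\operatorname{tr}\Sigma-\eta^{-2}\mathbb E\|\Delta V\|^2+\eta^2/3 .$$
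Since $\mathbb E\|\Delta G\|^2=2(1-\cos\eta)\operatorname{tr}\Sigma$,
$$\eta^2/3\le N(\eta)\le\eta^{-2}\mathbb EX+\eta^2. \tag{6}$$
Also $N\le2$ on $(0,2]$. By stationarity and the parallelogram law,
$$D(\eta):=N(2\eta)-N(\eta)=\frac{\mathbb E\|\Delta^2V(0)\|^2}{4\eta^2}+\eta^2>0 .$$
Put $\alpha=|\Delta^2p(\eta)|$, $\alpha'=|\Delta^2p(0)|$ and $\beta=\|\Delta^2\theta(0)\|$. As $\|\Delta^2G(0)\|\le\eta^2\|G\|$,
$$\kappa\,\mathbb EP[\alpha^2]=\kappa\,\mathbb EP[\alpha'^2]\le4\eta^2D(\eta),\qquad \mathbb E\beta^2\le8\eta^2D(\eta). \tag{7}$$

*Step 2: crossings force second differences.* Both $\Delta p\,q(\eta)$ and $-\Delta p\,q(0)$ are nonnegative, and time reversal exchanges them. Hence $\mathbb EX=2\,\mathbb EX'$, where
$$0\le X':=\kappa P[\Delta p\,q(\eta)]\le X\le\eta^2R^2/4 .$$
Let $\Omega=\{2\eta R\le1\}$. Its complement contributes at most $\eta^4\mathbb ER^4\le12\eta^2D(\eta)$ to $\mathbb EX'$. On Ω we claim that
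$$\Delta p\,q(\eta)\ne0\quad\Longrightarrow\quad|\Delta p|\le\alpha\ \text{ and }\ |q(\eta)|\le\alpha'+\beta. \tag{8}$$

By symmetry suppose $q(\eta)>0$. Then $p(\eta)$ is the right endpoint of $I_z$, so $-\Delta^2p(\eta)\ge\Delta p>0$. Next, $q(0)\le0$ because $p(0)<p(\eta)$. Finally, $q(-\eta)\ge0$ because $|u(\eta)-u(-\eta)|\le1\le|I_z|$. Thus $q(\eta)\le\Delta^2q(0)\le\alpha'+\beta$, which proves (8).

By (6)–(8) and the Cauchy–Schwarz inequality, $N(\eta)\le C\sqrt\kappa\,D(\eta)$. It follows that $N(\eta)\le(1-c/\sqrt\kappa)N(2\eta)$ for $\eta\le1$. Iteration gives
$$N(\eta)\le C\eta^{c/\sqrt\kappa}\qquad(0<\eta\le2). \tag{9}$$

*Step 3: the cube root.* Let $\rho=\eta R\kappa^{-1/6}$. If $\beta>\rho$, then $X'\le\eta^2R^2/4\le\kappa^{1/3}\beta^2/4$.

If $\beta\le\rho$ and Ω holds, (8) shows that every z contributing to X′ has $|q(\eta)|\le2\alpha'$ or $|q(\eta)|\le2\rho$. The arithmetic–geometric mean inequality then gives
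$$\kappa\,\Delta p\,q(\eta)\le2\kappa\alpha\alpha'+\kappa^{4/3}\alpha^2+\kappa^{2/3}q(\eta)^2\,\mathbf 1\{|q(\eta)|\le2\rho\}.$$
By (6), (7) and stationarity,
$$N(\eta)\le C\kappa^{1/3}\big(D(\eta)+M(\eta)\big), \tag{10}$$
where
$$M(\eta):=\kappa^{1/3}\eta^{-2}\,\mathbb EP\big[q(0)^2\mathbf 1\{|q(0)|\le2\eta R\kappa^{-1/6}\}\big].$$
Summing a geometric series inside the expectation gives $\sum_{j\ge0}M(2^j\eta)\le\frac{16}3\mathbb ER^2\le11$.

Now sum (10) over the scales $2^j\eta\le1$, $j\ge0$. The terms D telescope to at most 2, and $N(2^j\eta)\ge N(\eta)$. So $N(\eta)\log(2/\eta)\le C\kappa^{1/3}$. Together with (9), this gives $N(\eta)\le C\omega(\eta)$.

*Step 4: the two assertions.* The process V is stationary and $2\pi$-periodic, so its Fourier coefficients are orthogonal in mean square. Their squared norms $w_j$ satisfy $\sum j^2w_j\le\frac14\operatorname{tr}\Sigma$, by Step 1 and Fatou's lemma. Hence V has a mean-square derivative $\dot V$. The elementary inequality
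$$|e^{ix}-1-ix|^2\le C(x^2-|e^{ix}-1|^2)\qquad(x\in\mathbb R)$$
gives $\mathbb E\|\Delta V/\eta-\dot V(0)\|^2\le CN(\eta)$. Since $\|G_\eta-G-\eta G'\|\le\eta^2R$, the first assertion follows.

For the second, work first on Ω, where $e=\Delta u$ satisfies $2|e|\le|I_z|$. There
$$(|e|-d_z(u(0)))_+=|\pi_z(u(0)+e)-2\pi_z(u(0))+\pi_z(u(0)-e)|\le\alpha'+\beta,$$
so $\psi^\eta_z\le(\alpha'+\beta)/\eta+\eta R$. Outside Ω we have $\psi_z^\eta\le R\le2\eta R^2$. By (7), $\mathbb EP[(\psi^\eta_z)^2]\le CD(\eta)\le CN(2\eta)$, and (9) applies. □

### A.3. From Gaussian noise to samples

Fix $\eta=n^{-1/40}$ and $\hat G=\sqrt n(P_S-P)[\gamma_z]$. We define a second vector $\hat G'$ according to the size of the folds.

* **Case I:** $h\ge\eta^2$. Then $l\ge\sqrt n/2$. Put $\hat G'=h^{-1}\sqrt n(Q-P_S)[\gamma_z]$.
* **Case II:** $h<\eta^2$. Let $\hat G'\sim N(0,\Sigma)$ be independent of everything else.

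Write $\Gamma=(\hat G,\hat G')$ and $|g|_P=P[\langle g,\phi_z\rangle^2]^{1/2}$. Let $\|\cdot\|_2$ denote the root mean square.

**Lemma 2.** *(i) If the maps $F_z$ from $\mathcal H^2$ to a Hilbert space are Λ-Lipschitz and vanish at 0, then $\|(\mu-P)[F_z(\Gamma)]\|_2\le C\Lambda n^{-1/10}$ for $\mu\in\{P_S,Q\}$.*

*(ii) If $F:\mathcal H^2\to\mathbb R$ is Λ-Lipschitz for $|\cdot|_P$ in each argument, then $\|F(\Gamma)\|_2\le\|F(G,G')\|_2+C\Lambda n^{-1/10}$.*

**Proof.** Fix the partition. In Case I, let U and U′ be the sums of $\gamma_z-P[\gamma_z]$ over $S_1$ and its complement, divided by $\sqrt l$ and $\sqrt{n-l}$ respectively. They are independent, and Γ is their rotation:
$$\hat G=t^{-1/2}U+(1-1/t)^{1/2}U',\qquad \hat G'=-(1-1/t)^{1/2}U+t^{-1/2}U' .$$
In both cases $\mathbb E\|\Gamma\|^2\le2$, and replacing one observation moves Γ by at most $Cn^{-1/4}$.

(i) We use the replacement argument of stability theory [2]. Let $Y_j=F_{z_j}(\Gamma)-P[F_z(\Gamma)]$, so that $\|Y_j\|_2\le C\Lambda$. For $i\ne j$, replace $z_i$ and $z_j$ inside Γ by independent copies. This moves $Y_i$ and $Y_j$ by at most $C\Lambda n^{-1/4}$ and makes them conditionally independent and centered. Hence $|\mathbb E\langle Y_i,Y_j\rangle|\le C\Lambda^2n^{-1/4}$. Expanding the square of the average proves (i).

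(ii) Let Π project onto the top $d=\lceil n^{1/4}\rceil$ eigenvectors of $P[\phi_z\otimes\phi_z]$. This operator has trace at most 1, so $|g-\Pi g|_P\le\|g\|/\sqrt d$. Projecting the arguments of F therefore costs at most $C\Lambda n^{-1/8}$.

Zhai's theorem [19] states that the normalized sum of m centered i.i.d. vectors in $\mathbb R^d$ of norm at most b is within $5\sqrt d\,b(1+\log m)/\sqrt m$, in the Wasserstein distance $W_2$, of the Gaussian with the same covariance. Apply it to ΠU and ΠU′ in Case I, and to $\Pi\hat G$ in Case II. □

By (2), applied at the point $T(\tilde g)-\tilde g+g$,
$$\|(T(g)-g)-(T(\tilde g)-\tilde g)\|\le\kappa|g-\tilde g|_P .$$
Thus (ii) applies with $\Lambda\le C\kappa\eta^{-2}$ to $P[\psi^\eta_z]$ and, in Case I, to $\|\partial_h-\partial_\eta\|$.

Again by (2), $\|T_\mu(g)-T(g)\|\le\kappa\|(\Psi_\mu-\Psi_P)(T(g))\|$. Since $\eta^{-2}n^{-1/10}=n^{-1/20}$, part (i) shows that
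$$\eta^{-2}(T_\mu-T)(\hat G+s\hat G')\ \text{ is negligible for each } s\in[0,1]\text{ and }\mu\in\{P_S,Q\}. \tag{11}$$

### A.4. Completion of the proof

Let $v=(T_S(\hat G+\eta\hat G')-\theta_S)/\eta$, abbreviate $d_z=d_z(\langle\theta_S,\phi_z\rangle)$, and put
$$W=P_S[(|\langle v,\phi_z\rangle|-d_z/\eta)_+].$$
By (11), both $v-\partial_\eta(\Gamma)$ and $W-P_S[\psi^\eta_z(\Gamma)]$ are negligible. Lemma 1 and the two parts of Lemma 2 then show that W is negligible.

Subtracting the equations that define $\theta_S+\eta v$ and $\theta_S$, and using (1), gives $\|J^{-1}v-\hat G'\|\le\kappa W$. Consequently,
$$J\hat G'-\partial_\eta(\Gamma)\quad\text{and}\quad P_S[(|\langle J\hat G',\phi_z\rangle|-d_z/\eta)_+]\quad\text{are negligible.} \tag{12}$$

*Case I.* By (3), (11) and Lemma 2(i), $\xi/h-\hat G'$ is negligible. By (11), so is $(\theta_Q-\theta_S)/h-\partial_h(\Gamma)$. With (12), Err equals $(\partial_h-\partial_\eta)(\Gamma)$ up to a negligible vector. Lemmas 1 and 2 give
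$$\mathbb E\|\mathrm{Err}\|^2\le C\omega(h)+C\kappa^Cn^{-c/\sqrt\kappa},$$
which is the required bound.

*Case II.* We show that Err is negligible. Put $e_z=\langle J\xi,\phi_z\rangle$. Applying (2) with $\mu=Q$ at the point $\theta_S+J\xi$, and using (1) and (3), we get
$$h\|\mathrm{Err}\|\le\kappa\|H_Q-H_S\|\,\|\xi\|+2\kappa P_S[(|e_z|-d_z)_+].$$
The first term was handled in A.1.

For the second, put $\sigma_z^2=\langle J\phi_z,\Sigma J\phi_z\rangle\le1$. Given S, the variable $\langle J\hat G',\phi_z\rangle$ is $N(0,\sigma_z^2)$. Averaging (12) over $\hat G'$ therefore shows that $P_S[\sigma_z\mathbf 1\{d_z\le\eta\sigma_z\}]$ is negligible.

Let $\hat\Sigma$ be the empirical covariance of the vectors $-\ell'_\delta(\langle f_{P_S},\phi_z\rangle)\phi_z$. These lie within $\kappa\|\theta_S\|/\sqrt n$ of $\gamma_z$, so $\mathbb E\|\hat\Sigma-\Sigma\|\le C\kappa/\sqrt n$. By (4),
$$h^{-2}\,\mathbb E\big((|e_z|-d_z)_+^2\mid S\big)\le\min\big\{2\sigma_z^2+2\|\hat\Sigma-\Sigma\|,\ Ch^2/d_z^2\big\}.$$
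Use the first bound if $d_z\le\eta\sigma_z$ or $\sigma_z^2\le\eta$. Otherwise $d_z^2>\eta^3$, and the second bound is at most $C\eta$. Hence
$$h^{-2}\,\mathbb EP_S[(|e_z|-d_z)_+^2]\le2\,\mathbb EP_S[\sigma_z\mathbf 1\{d_z\le\eta\sigma_z\}]+C\eta+C\kappa/\sqrt n .$$
By Jensen's inequality, Err is negligible. This proves Theorem 1. □

## Appendix B: Proof of Theorem 2

We keep the meanings of h, Q and ξ. The other auxiliary symbols are defined afresh.

### B.1. A convex objective that folds its input

Let $k=\lceil5+\log_2(1/h)\rceil$, $m=2k$, $\nu=\kappa/64$ and $\chi=(1+1/\nu)/\nu$. The hypothesis lets us assume $\kappa\ge384k$, so that $m\chi\le1$. Define $Z>1$ by
$$Z(Z-1)=\frac1{m(\chi+1/\nu)}\ \ge\ \frac\kappa{384k}\ \ge1 .$$
Put $\rho=1-1/Z$ and $\sigma=\rho^kZ/(2Z-1)$. Since $Z-1\ge\frac12\sqrt{Z(Z-1)}$,
$$\sigma\ge\tfrac12e^{-k/(Z-1)}\ge\tfrac12\exp\big(-40\sqrt{k^3/\kappa}\big). \tag{13}$$

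Take an orthonormal basis consisting of $e_0,\dots,e_k$, two vectors $o,o'$, and m vectors $a_{j,\pm}$ for $1\le j\le k$. Let $\bar a$ be the mean of the $a_{j,\pm}$. Write $\theta_j,\theta_o,\theta_{o'}$ for the coordinates of θ along $e_j,o,o'$.

Let $\tau_0=0$ and $\tau_j=\frac{\sqrt Z}{2Z-1}(\rho/2)^j$ for $j\ge1$. For a constant B chosen below, define the affine functions
$$u_0=\theta_0/\sqrt Z,\qquad u_j=\theta_j-(Z-1)\tau_j\quad(0<j<k),\qquad u_k=\theta_k/\sqrt Z,$$
$$\zeta_{j,\pm}=\theta_o+(1+1/\nu)\theta_{o'}-B+\sqrt{m\chi}\,\langle\theta,a_{j,\pm}-\bar a\rangle,$$
$$L_0=B-\theta_o-\theta_{o'},\qquad L_{j,\pm}=\pm(u_{j-1}-\tau_{j-1})-u_j-\zeta_{j,\pm}.$$
Each of the $m+1$ functions L has the form $\beta_L-\langle w_L,\theta\rangle$, with $\langle w_L,o\rangle=1$ and $\|w_L\|\le3$.

The $u_j$ will carry the tent maps. The direction o will place data points at the edge of the band, and the remaining coordinates will cancel the sampling noise along o. For $G=ge_0+g_oo$, let $\theta(G)$ be the minimizer of
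$$F_G(\theta)=\tfrac12\|\theta\|^2-\langle G,\theta\rangle+\frac\nu2(L_0)_+^2+\frac\nu{2m}\sum_{j,\pm}(L_{j,\pm})_+^2 .$$

**Lemma 3.** *For B large enough, the following hold whenever $|g|,|g_o|\le2$.*

*(i) The coordinate $\theta_o(G)$ is an affine function of $g_o$.*

*(ii) We have $\theta_k(G)=\Theta(g)$, where Θ is nonnegative and piecewise linear with slopes ±σ, and $\Theta\le\sigma2^{1-k}$ on $[-1,1]$.*

*(iii) Except for finitely many g, $\Theta(g)>0$ and no L vanishes at $\theta(G)$.*

**Proof.** First replace $(L_0)_+^2$ by $L_0^2$. Apart from the last sum in $F_G$, the terms in $(\theta_o,\theta_{o'})$ form a quadratic with minimizer $M^{-1}(g_o+\nu B,\nu B)^\top$, where
$$M=\begin{pmatrix}1+\nu&\nu\\ \nu&1+\nu\end{pmatrix},\qquad M^{-1}\binom1{1+1/\nu}=\binom0{1/\nu}.$$
At this minimizer the mean $\bar\zeta$ of the $\zeta_{j,\pm}$ is zero. Prescribing another value of $\bar\zeta$ costs $\bar\zeta^2/(2\chi)$, and the cheapest way to do so changes only $\theta_{o'}$. This gives (i), together with
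$$L_0=\frac{B-g_o}{1+2\nu}-\frac{\bar\zeta}{1+1/\nu}. \tag{14}$$

Prescribing the deviations $\zeta_{j,\pm}-\bar\zeta$ costs $\sum(\zeta_{j,\pm}-\bar\zeta)^2/(2m\chi)$. So the $\zeta_{j,\pm}$ are free variables with total cost $\sum\zeta_{j,\pm}^2/(2m\chi)$. Minimizing over them leaves, up to a constant,
$$\frac Z2u_0^2-\sqrt Zgu_0+\frac12\sum_{0<j<k}(u_j+(Z-1)\tau_j)^2+\frac Z2u_k^2+\frac{Z(Z-1)}2\sum_{j,\pm}\big(\pm(u_{j-1}-\tau_{j-1})-u_j\big)_+^2 .$$
At the optimal ζ, each $L_{j,\pm}$ has the sign of $\pm(u_{j-1}-\tau_{j-1})-u_j$.

For real x, the function
$$u\mapsto\frac Z2u^2+\frac{Z(Z-1)}2\sum_\pm(\pm x-u)_+^2$$
has minimum $\frac{Z-1}2x^2$, attained at $u=\rho|x|$. Moreover,
$$\tfrac12(u+(Z-1)\tau)^2+\tfrac{Z-1}2(u-\tau)^2=\tfrac Z2u^2+\text{const}.$$
We can therefore eliminate $u_k,u_{k-1},\dots,u_1$ in turn, and obtain
$$u_0=\frac{\sqrt Z}{2Z-1}\,g,\qquad u_j=\rho\,|u_{j-1}-\tau_{j-1}|\quad(1\le j\le k).$$
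For $|g|\le1$, induction gives $0\le u_j\le2\tau_j$ for $j\ge1$. This proves (ii) with $\Theta=\sqrt Zu_k$. For all but finitely many g we have $u_{j-1}\ne\tau_{j-1}$ for every j. Then $\Theta(g)>0$ and no $L_{j,\pm}$ vanishes.

Finally, the optimal ζ is a continuous function of g that does not depend on B. By (14), $L_0>0$ throughout the stated range once B is large. The point found is then a local minimizer of the original convex function $F_G$, and hence its global minimizer. □

### B.2. Realization by a Huber SVM

Use the linear kernel on the unit ball. Let y be a fair sign and $\mathbf x=y\phi$, where φ is independent of y and has the following law.

| Value of φ | Probability |
|---|---|
| $d_\pm=\pm\frac12e_0+32\lambda(1+\delta)\,o$ | $1/8$ each |
| $\phi_L=\frac14w_L-\dfrac{\beta_L}{32\lambda(1+\delta)\sqrt n}\,o$ | $1/4$ for $L_0$, and $1/(4m)$ for each $L_{j,\pm}$ |
| $\phi_*=\frac12(e_k+o)$ | $1/4$ |

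For large n all these vectors have norm at most 1. Substitute
$$f=4(1+\delta)o+\frac\theta{2\lambda\sqrt n},$$
and let $n\to\infty$ with t, λ and δ fixed. Uniformly on bounded sets of θ:

* The margins of $d_\pm$ tend to $128\lambda(1+\delta)^2\in(0,1-\delta)$, where the loss is linear.
* The margin of $\phi_*$ tends to $2(1+\delta)$, where the loss vanishes.
* The margin of $\phi_L$ is $1+\delta-(L(\theta)+o(1))/(8\lambda\sqrt n)$.

For $\mu\in\{P_S,Q\}$, the SVM objective multiplied by $2\lambda n$ therefore equals
$$\text{const}+F_{G_\mu}(\theta)+o_P(1),\qquad G_\mu=\sqrt n\sum_\pm\big(\mu\{\phi=d_\pm\}-\tfrac18\big)d_\pm,$$
uniformly on bounded sets. By the central limit theorem, $(G_{P_S},G_Q)$ converges in law to $(G,G+hG')$. Here $G=ge_0+g_oo$ and $G'=g'e_0+g_o'o$ are i.i.d. centered Gaussian vectors. The standard deviation of g is 1/4, and that of $g_o$ is below 1/40. By strong convexity, the two fitted models converge jointly in law, in the θ-coordinates, to $\theta(G)$ and $\theta(G+hG')$.

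Suppose $|g|,|g_o|<2$. By Lemma 3(iii), almost surely no L vanishes at $\theta(G)$. Hence $I+\kappa H_{P_S}$ converges to the Hessian of $F_G$ at $\theta(G)$, whose inverse is the derivative of $\theta(\cdot)$ at G.

The loss derivative at each $\phi_L$ is $O_P(n^{-1/2})$, so $\xi=G_Q-G_{P_S}+o_P(1)$. By (4) and (5), the higher-order terms are $o_P(1)$ uniformly in r. Thus, jointly with the fitted models and uniformly in $r\ge1$, the expansion $\tilde f_1^{\,r}$ converges in the θ-coordinates to
$$\theta(G)+h\,\nabla\theta(G)\,G' .$$

Consider the event
$$\mathcal A=\{|g|,|g_o|,|g_o'|<\tfrac12,\quad \tfrac18<|g'|<\tfrac12\},$$
whose probability exceeds 1/2. On $\mathcal A$, Lemma 3 shows that the limiting error at $\phi_*$, multiplied by $2\lambda\sqrt n$, is
$$\tfrac12\big|\Theta(g+hg')-\Theta(g)-h\Theta'(g)g'\big|\ \ge\ \tfrac12\big(\sigma h/8-\sigma2^{1-k}\big)\ \ge\ \sigma h/32 .$$
The fraction of $S_1$ located at $\phi_*$ tends to 1/4. By symmetry of the folds and Fatou's lemma,
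$$\liminf_n\ \inf_{r\ge1}\mathcal E_r(n,t)\ge\tfrac18(\sigma/32)^2 .$$
Together with (13) and $k\le C\log t$, this proves (a).

For (b), replace $\phi_*$ by $e_k/n$. The θ-dependent part of its contribution to the rescaled objective tends to zero, as does its contribution to ξ. All limits of the models are therefore unchanged. This point is misclassified exactly when the coordinate $\theta_k$ is negative.

By symmetry of g′, the event $\mathcal A\cap\{\Theta'(g)g'<0\}$ has probability above 1/4. On it the expansion predicts
$$\Theta(g)+h\Theta'(g)g'\le\sigma2^{1-k}-\sigma h/8<0 .$$
Hence $\liminf_n\inf_{r\ge1}\mathbb E\,\mathrm{BIFCV}^t_r\ge1/16$.

In the limit, the exact fold model classifies all the other points correctly. By Lemma 3(iii), it almost surely classifies this point correctly too, unless a coordinate of $G+hG'$ exceeds 2 in absolute value. By Chebyshev's inequality, that event has probability below 1/25. Hence $\limsup_n\mathbb E\,\mathrm{CV}^t_\delta\le1/100$. Since $1/16-1/100>1/20$, part (b) follows. □
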